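# Efficient Estimation of the Log-determinant and Other Analytic Functionals of a Well-conditioned Gaussian Precision Matrix with a Known Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonlinear functionals of a $p\times p$ Gaussian precision matrix whose graph is known and whose eigenvalues are bounded away from zero and infinity. The main example is the log-determinant, or equivalently the entropy. Let $n$ be the sample size and $s_0-1$ the largest degree. We construct a polynomial-time estimator of the log-determinant that is asymptotically normal and attains the Cramér–Rao bound $2p/n$ on every graph, decomposable or not, as soon as $s_0+\log p=o(n)$. Under the same condition we attain the Cramér–Rao bound for functionals that are analytic in a fixed spectral-norm neighborhood of the parameter set and have a nondegenerate gradient. For the log-determinant, the condition $s_0=o(n)$ is necessary whenever the largest and average degrees are comparable. If the graph is unknown, the minimax mean squared error is at least of order $p^2/n^2$, even when all degrees are at most one.

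## 1 Introduction

The precision matrix $\Omega=\Sigma^{-1}$ often enters a statistical procedure through a nonlinear functional. Its log-determinant determines the entropy of a normal distribution, and it appears in quadratic discriminant analysis and in Kullback–Leibler divergences. Such functionals combine the errors in all $p$ columns, so their bias is hard to control. Even for a diagonal $\Omega$, the maximum likelihood estimator of $\log\det\Omega$ has bias about $p/n$ and standard deviation about $\sqrt{2p/n}$. The bias is negligible only when $p=o(n)$.

For an unstructured matrix with $p\le n$, the bias of the sample log-determinant is a known constant. Cai, Liang and Zhou (2015) studied the corrected estimator and showed that the minimax risk is asymptotic to $2p/n$ when $p=o(n)$. For general smooth functionals, efficient estimators were developed by Koltchinskii (2021), Koltchinskii and Zhilova (2021), and Koltchinskii and Li (2023). With bounded eigenvalues, these efficiency results also require $p=o(n)$. Kong and Valiant (2017) estimated the spectral distribution consistently from somewhat fewer than $p$ observations. For sparse matrices with an unknown graph, Ren et al. (2015) and Janková and van de Geer (2017) allow $p\gg n$, but their inference concerns individual entries or small blocks.

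Estimation with a known graph goes back to Dempster (1972). If the graph is decomposable, the log-determinant is a signed sum over cliques and separators (Lauritzen, 1996), and each term can be corrected separately. A general graph must first be enlarged to a decomposable one. This requires more observations than the treewidth, which can be of order $p$ even when the degrees are bounded.

Le and Zhong (2021) proposed an explicit estimator of $\Omega$ for an arbitrary known graph. It obtains each column by inverting a block of the sample covariance matrix of size at most $s_0$. They proved asymptotic normality for linear combinations of one column when $s_0=o(\sqrt n)$. For banded matrices, a related local inversion method was analyzed in spectral norm by Hu and Negahban (2017). To our knowledge, none of these methods has been shown to estimate $\log\det\Omega$ efficiently on a general graph when $p\gg n$.

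This paper gives such an estimator for Gaussian data with bounded eigenvalues, under the condition

$$s_0+\log p=o(n).$$

The dimension may therefore be almost exponential in the sample size. In that range the bias per variable must be almost exponentially small. We correct the estimator of Le and Zhong by a Taylor expansion of order $\log(np)$.

Estimating Taylor terms from independent subsamples is an established idea (Robins et al., 2008; Koltchinskii and Li, 2023). The difficulty here is to control an expansion of growing order when the sample covariance matrix is far from $\Sigma$ in spectral norm. Our main step shows that the local inversion estimator stays close to $\Omega$ in spectral norm even when the observations receive large complex weights. Cauchy's inequality then bounds all orders at once. The argument uses a feature of this particular estimator: after a harmless truncation, the bias of each column is a scalar multiple of that column, whatever the weights.

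Section 2 introduces the estimator, and Section 3 gives its expansion and efficiency. Section 4 gives lower bounds with and without knowledge of the graph. Section 5 concludes. The longer proofs are in the Appendix.

## 2 Estimators of functionals with a known structure

For a real or complex matrix $A$, let $\|A\|$ be the spectral norm, $\|A\|_F$ the Frobenius norm, and $A^T$ the transpose without conjugation. For a linear form $Q$ on symmetric matrices, $\|Q\|$ is the norm dual to $\|\cdot\|_F$. For a random variable, $\|\xi\|_{L^q}=(\mathrm E|\xi|^q)^{1/q}$. The positive constants $c$ and $C$ may change between occurrences. They depend only on the numbers $M$ and $r$ of Section 3.

Let $G$ be a known graph on $\{1,\dots,p\}$ with edge set $E$. Let $N_i$ consist of $i$ and its neighbors, and put $s_i=|N_i|$ and $s_0=\max_i s_i$. Let $B_i$ be the $p\times s_i$ matrix whose columns are the coordinate vectors $e_j$, $j\in N_i$. Write $T_i=B_i^TTB_i$ for any $p\times p$ matrix $T$, and $f_i=B_i^Te_i$. The operator $\Pi$ sets to zero every entry $(j,i)$ with $j\notin N_i$. A matrix $A$ is *supported on $G$* if $\Pi A=A$. Let $\mathcal L$ be the space of real symmetric matrices supported on $G$.

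We observe independent vectors $x_1,\dots,x_n\sim N(0,\Sigma)$ with $\Omega=\Sigma^{-1}\in\mathcal L$, and put $S=n^{-1}\sum_kx_kx_k^T$. An unknown mean can be removed by an orthogonal transformation at the cost of one observation. For the upper bounds we take $n$ to be a multiple of four, discarding at most three observations.

For a complex symmetric $T$ with all $T_i$ invertible, define $W(T)$ column by column, and symmetrize it:

$$W(T)e_i=B_iT_i^{-1}f_i,\qquad \overline W(T)=\{W(T)+W(T)^T\}/2 .$$

The estimator of Le and Zhong (2021) is $W(S)$. Part (a) of the next lemma is their Lemma 1. Part (c) shows that their estimator already has the efficient influence function for the log-determinant.

**Lemma 1.** *(a) $W(\Sigma)=\Omega$.*

*(b) Whenever both sides are defined,*

$$B_i^T\{W(T)-W(T')\}e_i=-(T_i')^{-1}B_i^T(T-T')W(T)e_i. \tag{1}$$

*(c) The derivative of $\log\det\overline W(T)$ at $T=\Sigma$ in the direction $H$ is $-\mathrm{tr}(\Omega H)$.*

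*Proof:* The vector $\Omega e_i$ is supported on $N_i$, so $\Sigma_iB_i^T\Omega e_i=B_i^T\Sigma\Omega e_i=f_i$. This gives (a). Part (b) follows from $T_i^{-1}-(T_i')^{-1}=-(T_i')^{-1}(T_i-T_i')T_i^{-1}$. By (b), the derivative $\dot W$ at $\Sigma$ satisfies $B_i^T\dot We_i=-\Sigma_i^{-1}B_i^TH\Omega e_i$. The derivative in (c) is therefore

$$\mathrm{tr}(\Sigma\dot W)=\sum_if_i^T\Sigma_iB_i^T\dot We_i=-\sum_ie_i^TH\Omega e_i .\qquad\square$$

To estimate a functional $\Phi(\Omega)$, put $F(T)=\Phi\{\overline W(T)\}$, so that $F(\Sigma)=\Phi(\Omega)$. Let $m=n/2$ and $K=\lceil\log(np)\rceil$. Let $S_0$ be the sample covariance matrix of the first $m$ observations.

For each $k\le K$, choose $k$ disjoint blocks of size $m_k=\lfloor m/k\rfloor$ from the remaining observations. Let $S_{k,1},\dots,S_{k,k}$ be their sample covariance matrices, and put $H_{k,l}=S_{k,l}-S_0$. Define

$$\widetilde\Phi=F(S_0)+\sum_{k=1}^KU_k,\qquad U_k=\frac1{k!}D^kF(S_0)[H_{k,1},\dots,H_{k,k}]. \tag{2}$$

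If $F$ is not defined near $S_0$, set $\widetilde\Phi=\Phi(I)$. Project $\widetilde\Phi$ onto the interval $J$ specified in Section 3. Repeat the construction with the two halves exchanged. The proposed estimator $\widehat\Phi$ is the average of the two results.

The terms in (2) can be computed by the polarization identity

$$D^kF(S_0)[H_1,\dots,H_k]=2^{-k}\sum_{\varepsilon\in\{\pm1\}^k}\varepsilon_1\cdots\varepsilon_k\,[t^k]\,F\Big(S_0+t\sum_l\varepsilon_lH_l\Big), \tag{3}$$

where $[t^k]$ denotes the Taylor coefficient. At most $2^{K+1}\le4np$ coefficients are needed for each half. For $\Phi=\log\det$, each is obtained by inverting matrix power series truncated at order $K$ and using $(\log\det A)'=\mathrm{tr}(A^{-1}A')$. The number of arithmetic operations is then polynomial in $n$ and $p$.

## 3 Main results

We use two conditions.

**(C1)** For a fixed $M>1$, the matrix $\Omega$ belongs to $\mathcal U=\{A\in\mathcal L: M^{-1}I\preceq A\preceq MI\}$.

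**(C2)** For a fixed $0<r\le1/(2M)$, let $\mathcal O$ be the set of complex symmetric matrices supported on $G$ whose spectral-norm distance from $\mathcal U$ is less than $r$. The functional $\Phi$ is holomorphic on $\mathcal O$, is real at real matrices, and satisfies $\|\nabla\Phi\|_F\le\Lambda$ on $\mathcal O$.

Here $\nabla\Phi(A)$ is the symmetric matrix supported on $G$ with $D\Phi(A)[H]=\mathrm{tr}\{\nabla\Phi(A)H\}$. The number $\Lambda$ may grow with $p$. We set

$$J=\{y:|y-\Phi(I)|\le2M\Lambda\sqrt p\},\qquad \delta=\sqrt{\frac{s_0+\log(np)}n}.$$

*Remark 1.* Condition (C1) is the eigenvalue condition of Le and Zhong (2021). We do not need their bounds on the matrix $L_1$ norms of $\Sigma$ and $\Omega$. On $\mathcal O$ we have $\|A^{-1}\|\le2M$, so the log-determinant satisfies (C2) with $\Lambda=2M\sqrt p$.

More generally, let $h$ be a fixed function that is holomorphic near $[M^{-1},M]$ and real on that interval. For small $r$, the resolvents of the matrices in $\mathcal O$ are uniformly bounded on a contour around the interval. Hence $\mathrm{tr}\,h(\Omega)$ satisfies (C2) with $\Lambda=O(\sqrt p)$, and $u^Th(\Omega)v$ satisfies it with $\Lambda=O(\|u\|\|v\|)$.

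The first theorem shows that $\widehat\Phi$ is asymptotically linear. Its proof is in the Appendix.

**Theorem 1.** *Under (C1) and (C2), if $\delta\le c$, then*

$$\big\|\widehat\Phi-\Phi(\Omega)-DF(\Sigma)[S-\Sigma]\big\|_{L^2}\le\frac{C\Lambda\delta}{\sqrt n}.$$

*Moreover, $\|DF(\Sigma)\|\le M^2\|\nabla\Phi(\Omega)\|_F$.*

Write $L=\log\det\Omega$, and let $\widehat L$ be the estimator $\widehat\Phi$ for $\Phi=\log\det$.

**Theorem 2.** *Under (C1), for every graph $G$ with $\delta\le c$,*

$$\sup_{\Omega\in\mathcal U}\mathrm E(\widehat L-L)^2\le\frac{2p}n(1+C\delta).$$

*If $s_0+\log p=o(n)$, then $\sqrt{n/(2p)}\,(\widehat L-L)\stackrel d\to N(0,1)$, uniformly over $\Omega\in\mathcal U$.*

*Proof:* By Lemma 1(c), the linear term in Theorem 1 is $p-\mathrm{tr}(\Omega S)$. It has the distribution of $(np-\chi^2_{np})/n$, with mean zero and variance $2p/n$. The remainder has $L^2$ norm at most $C\delta\sqrt{p/n}$. $\square$

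In particular, $\widehat L\pm z_{\alpha/2}\sqrt{2p/n}$ is an asymptotically valid confidence interval, and no variance has to be estimated.

For other functionals, the linear term in Theorem 1 need not be efficient. One further split corrects this, in the manner of Schick (1986). Define $\mathcal J_\Omega A=\Pi(\Sigma A\Sigma)$ on $\mathcal L$. The Fisher information of one observation is $\mathcal J_\Omega/2$, and the eigenvalues of $\mathcal J_\Omega$ lie in $[M^{-2},M^2]$. Put

$$\Gamma=\nabla\Phi(\Omega),\qquad A_*=\mathcal J_\Omega^{-1}\Gamma,\qquad\sigma^2=2\,\mathrm{tr}(\Gamma A_*)=\mathrm{Var}(x_1^TA_*x_1).$$

The Cramér–Rao bound for $\Phi(\Omega)$ in the model with graph $G$ is $\sigma^2/n$.

From the first half of the sample, compute $\Omega_0=\overline W(S_0)$, replacing it by $I$ if it is undefined or outside $\mathcal O$. Put

$$A_0=\mathcal J_{\Omega_0}^{-1}\nabla\Phi(\Omega_0),\qquad\Phi_0(A)=\Phi(A)+\mathrm{tr}(A_0A^{-1}).$$

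From the second half alone, compute its sample covariance matrix $S'$ and the estimator $\widehat\Phi_0$ of Section 2. Form $\widehat\Phi_0-\mathrm{tr}(A_0S')$. Let $\widehat\Phi^*$ be the average of this statistic and its counterpart with the halves exchanged.

**Theorem 3.** *Under (C1) and (C2), if $\delta\le c$, then*

$$\big\|\widehat\Phi^*-\Phi(\Omega)+\mathrm{tr}\{A_*(S-\Sigma)\}\big\|_{L^2}\le\frac{C\Lambda\delta}{\sqrt n}.$$

*If $\Lambda\delta=o(\|\Gamma\|_F)$, then $\sqrt n\{\widehat\Phi^*-\Phi(\Omega)\}/\sigma\stackrel d\to N(0,1)$ and $n\,\mathrm E\{\widehat\Phi^*-\Phi(\Omega)\}^2/\sigma^2\to1$.*

*Proof:* We will repeatedly use the following bound. For a real linear form $Q$ and a sample covariance matrix $S''$ of $j$ observations,

$$\mathrm{Var}\,Q[S'']\le2M^2\|Q\|^2/j. \tag{4}$$

We always have $\|A_0\|_F\le C\Lambda$. By Lemma 2 in the Appendix, $\|\Omega_0-\Omega\|\le C\delta$ except with probability $(np)^{-38}$. On that event $\|\mathcal J_{\Omega_0}-\mathcal J_\Omega\|\le C\delta$. The Schwarz lemma on the complex line through $\Omega$ and $\Omega_0$ also gives $\|\nabla\Phi(\Omega_0)-\Gamma\|_F\le C\Lambda\delta$. Therefore

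$$\mathrm E\|A_0-A_*\|_F^2\le C\Lambda^2\delta^2. \tag{5}$$

Condition on the first half. The functional $\Phi_0$ satisfies (C2) with $C\Lambda$ in place of $\Lambda$, and $\nabla\Phi_0(\Omega)=\mathcal J_\Omega(A_*-A_0)$. Theorem 1, (4) and (5) give $\|\widehat\Phi_0-\Phi_0(\Omega)\|_{L^2}\le C\Lambda\delta/\sqrt n$. Now

$$\widehat\Phi_0-\mathrm{tr}(A_0S')-\Phi(\Omega)=\{\widehat\Phi_0-\Phi_0(\Omega)\}-\mathrm{tr}\{A_0(S'-\Sigma)\}.$$

By (4) and (5), replacing $A_0$ by $A_*$ in the last term costs at most $C\Lambda\delta/\sqrt n$ in $L^2$. Averaging over the two halves proves the expansion.

Finally, $\sigma\ge\|\Gamma\|_F/M$, and Gaussian quadratic forms have uniformly bounded kurtosis. The remaining claims follow from Lyapunov's theorem. $\square$

*Remark 2.* When $\|\Gamma\|_F$ is of the same order as $\Lambda$, the last condition of Theorem 3 is just $s_0+\log p=o(n)$. This covers $\mathrm{tr}\,h(\Omega)$ whenever $h'$ has no zero on $[M^{-1},M]$, because the diagonal entries of $h'(\Omega)$ are then bounded away from zero. An example is $\mathrm{tr}(\Sigma^2)$.

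## 4 Lower Bounds

### 4.1 Accuracy of the Proposed Estimator

Let $\mathcal R(G)=\inf_T\sup_{\Omega\in\mathcal U}\mathrm E(T-L)^2$, where the infimum is over all estimators. Call a sequence of graphs *nearly regular* if $s_0=O(p^{-1}\sum_is_i)$.

**Theorem 4.** *(a) For every graph, $\mathcal R(G)\ge(2p/n)\{1-C/(np)\}$.*

*(b) If the graphs are nearly regular and $\liminf_{n\to\infty}s_0/n>0$, then $\liminf_{n\to\infty}n\mathcal R(G)/(2p)>1$.*

*Consequently, for nearly regular graphs with $\log p=o(n)$, we have $\mathcal R(G)\sim2p/n$ if and only if $s_0=o(n)$.*

*Proof:* Let $\Omega=e^\theta I$. Give $\theta$ the density $a^{-1}\cos^2\{\pi\theta/(2a)\}$ on $[-a,a]$, where $a=\frac12\log M$. The prior information is $\pi^2/a^2$ and the sample information is $np/2$. By the van Trees inequality (Gill and Levit, 1995), the Bayes risk for $L=p\theta$ is at least $p^2/(np/2+\pi^2/a^2)$. This proves (a).

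For (b) we use a contiguity argument in the style of Hájek (1972). Suppose that along a subsequence some estimator $T$ has maximum risk $(1+o(1))2p/n$. Let $Q_0$ be the law of the data under the prior above, and let $T_0=-p\log(\mathrm{tr}S/p)$. Under this prior, $T_0-L$ is distributed as $-p\log\{\chi^2_{np}/(np)\}$, so $T_0$ also has risk $(1+o(1))2p/n$.

The excess of an estimator's average risk over the Bayes risk is its squared $L^2(Q_0)$ distance from the posterior mean. Hence

$$\mathrm E_{Q_0}(T-T_0)^2=o(p/n). \tag{6}$$

Take the random matrix $\Sigma_*$ of Lemma 4 in the Appendix, with $k$ as large as permitted. The hypotheses imply that $p/n$ and $|E|/(ps_0)$ are bounded away from zero, and therefore so is $k/\sqrt{np}$. The number $\Delta=-\log\det\Sigma_*\ge k/n$ thus satisfies $\liminf n\Delta^2/(2p)>0$.

Let $Q_1$ be the law of the data when $\Omega=e^\theta\Sigma_*^{-1}$, with $\theta$ independent of $\Sigma_*$. These matrices belong to $\mathcal U$ for large $n$. Lemma 4, scaling and Jensen's inequality give $Q_1(\mathcal B)\le e^{3/2}Q_0(\mathcal B)^{1/2}$ for every event $\mathcal B$. By (6), $T-T_0=o_P(\sqrt{p/n})$ under $Q_1$.

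Under the second prior, $L=p\theta+\Delta$, $\mathrm{tr}\,\Sigma_*=p$ and $\mathrm{tr}\,\Sigma_*^2=p\{1+O(1/n)\}$. The central limit theorem gives $\sqrt{n/(2p)}\,(T_0-L+\Delta)\stackrel d\to N(0,1)$, and the same holds for $T$. By Fatou's lemma, the average risk of $T$ divided by $2p/n$ has lower limit at least $1+\liminf n\Delta^2/(2p)>1$. This is a contradiction. The last assertion follows from (a), (b) and Theorem 2. $\square$

### 4.2 Comparison with Estimators That Do Not Know the Graph

**Theorem 5.** *Let $p\ge9$ and $n\ge C$. Let $\mathcal V$ be the union of the sets $\mathcal U$ over all graphs on $\{1,\dots,p\}$ with degrees at most one. Then*

$$\inf_T\sup_{\Omega\in\mathcal V}\mathrm E(T-L)^2\ge c\,p^2/n^2 .$$

*Proof:* Apply Lemma 4 to the complete graph with $k=\lfloor(p-1)/8\rfloor$. Every value of $\Sigma_*^{-1}$ lies in $\mathcal V$. We have $L=0$ under $P_0$ and $L=\Delta\ge cp/n$ under $P_1$. For $\mathcal B=\{T\ge\Delta/2\}$, the lemma gives $1\le e^{3/2}P_0(\mathcal B)^{1/2}+P_1(\mathcal B^c)$. So $P_0(\mathcal B)+P_1(\mathcal B^c)\ge c$, and the maximum risk is at least $c\Delta^2$. $\square$

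When $n\ll p$ and $\log p=o(n)$, Theorems 2 and 5 show that knowing the graph reduces the minimax mean squared error by a factor of order at least $p/n$.

## 5 Conclusion

For Gaussian data with bounded eigenvalues and a known graph, the log-determinant and nondegenerate analytic functionals can be estimated at the Cramér–Rao bound when $s_0+\log p=o(n)$. The estimator uses local inversions and requires neither decomposability nor likelihood maximization. For the log-determinant, the degree condition is sharp on nearly regular graphs.

We have not shown that $\log p=o(n)$ is necessary, and we have not determined the threshold for graphs with a few very large degrees. The results are theoretical, and the finite-sample performance of the estimator remains to be studied.

## APPENDIX

Besides Gaussian concentration, Bernstein's inequality and Kirszbraun's extension theorem, we use four facts.

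**(F1)** (Pisier, 1986, Theorem 2.2.) Let $\xi,\xi'$ be independent standard Gaussian vectors. Let $h$ be a locally Lipschitz map of polynomial growth into a finite-dimensional space with norm $|\cdot|$. For $q\ge1$,

$$\big\||h(\xi)-\mathrm Eh(\xi)|\big\|_{L^q}\le\frac\pi2\big\||Dh(\xi)\xi'|\big\|_{L^q}.$$

**(F2)** If $\gamma$ is centered Gaussian with covariance at most $\ell^2I$ and $g$ is standard Gaussian, then $\mathrm E\Psi(\gamma)\le\mathrm E\Psi(\ell g)$ for convex $\Psi$. This follows by adding independent Gaussian noise and applying Jensen's inequality.

**(F3)** (Bandeira and van Handel, 2016, Theorem 3.1.) Let $g$ have independent standard normal entries at the positions kept by $\Pi$, and zeros elsewhere. Then $\mathrm E\|g\|\le C(\sqrt{s_0}+\sqrt{\log p})$. By Gaussian concentration, the $L^q$ norm of $\|g\|$ is at most $C\sqrt{s_0+q}$ for $q\ge\max(1,\log p)$.

**(F4)** (Hypercontractivity; Janson, 1997, Theorem 5.10.) A polynomial $Q$ of degree at most $j$ in Gaussian variables satisfies $\|Q\|_{L^4}\le3^{j/2}\|Q\|_{L^2}$. By Minkowski's inequality, the same holds for the Euclidean norm of a vector of such polynomials.

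If $V$ is supported on $G$, applying the Cauchy–Schwarz inequality in each row gives

$$\|V\|\le\sqrt{s_0}\,\max_i\|Ve_i\|. \tag{7}$$

Let $X=(x_1,\dots,x_n)=\Sigma^{1/2}\Xi$, where $\Xi$ is a standard Gaussian matrix. For $a\in\mathbb C^n$, put $D_a=\mathrm{diag}(a)$ and

$$Z_a=\sum_ka_k(x_kx_k^T-\Sigma).$$

**Lemma 2.** *Assume (C1). Let $R\ge1$ and $R\delta\le c$, and let $a\in\mathbb C^n$ be nonrandom with $\max_k|a_k|\le R/n$. With probability at least $1-(np)^{-38}$,*

$$\max_i\|(Z_a)_i\|\le CR\delta\qquad\text{and}\qquad\|W(\Sigma+Z_a)-\Omega\|\le CR\delta .$$

*Proof:* Put $\eta=R\delta$, $q=40\log(np)$ and $Z=Z_a$. For $0\le\theta\le1$, let $V_\theta=W(\Sigma+\theta Z)-\Omega$. For $V$ supported on $G$, define the random norm

$$\nu(V)=\|V\|+n^{-1/2}\max_j\|X^TVB_j\| .$$

We show that the bound $\nu(V_\theta)\le1$ improves to $\nu(V_\theta)\le C\eta$, and then increase $\theta$ in small steps. Continuity arguments of this kind are standard in random matrix theory (Erdős and Yau, 2017).

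*Step 1: local bounds.* The matrix $\xi_i=\Sigma_i^{-1/2}B_i^TX$ is standard Gaussian. Put

$$E_i=\Sigma_i^{-1/2}Z_i\Sigma_i^{-1/2}=\xi_iD_a\xi_i^T-\Big(\sum_ka_k\Big)I,\qquad \mathcal A_i=\{\|\xi_i\|\le2\sqrt n,\ \|E_i\|\le C_1\eta\}.$$

Let $\mathcal A$ be the event that every $\mathcal A_i$ holds and that $\|X^T\Omega B_j\|\le2\sqrt{Mn}$ for every $j$.

Apply Bernstein's inequality to the real and imaginary parts of $u^TE_iu$ on a $1/4$-net of the sphere. This gives $\|E_i\|\le CRn^{-1}\{\sqrt{n(s_0+q)}+s_0+q\}$ except with probability $e^{-q}$. The other two bounds are the usual bounds for Gaussian matrices. Thus $P(\mathcal A^c)\le3pe^{-q}$ for a suitable $C_1$.

For small $\eta$, on $\mathcal A_i$ we have

$$\|(\Sigma_i+\theta Z_i)^{-1}\|\le2M,\qquad\|V_\theta e_i\|\le C\eta\le1,\qquad\|(V_\theta-V_{\theta'})e_i\|\le C\eta|\theta-\theta'|.$$

Use (7) for the first term of $\nu$ and the Frobenius norm for the second. On $\mathcal A$ this gives

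$$\nu(V_\theta-V_{\theta'})\le C\sqrt{s_0}\,\eta\,|\theta-\theta'|. \tag{8}$$

In Steps 2–4 we fix $\theta$, put $\mathcal G_\theta=\mathcal A\cap\{\nu(V_\theta)\le1\}$, and suppose that $P(\mathcal G_\theta^c)\le1/n$.

*Step 2: a Lipschitz extension.* Take two data matrices $X,X'$ in $\mathcal G_\theta$. Let $T,T'$ be the corresponding values of $\Sigma+\theta Z$, and put $W=W(T)$ and $U=X-X'$. Then $T-T'=\theta(UD_aX^T+X'D_aU^T)$. By (1),

$$\|W(T)-W(T')\|_F\le2M\big\{\|\Pi(UD_aX^TW)\|_F+\|\Pi(X'D_aU^TW)\|_F\big\}.$$

Bounding the first matrix row by row and the second column by column gives

$$\|W(T)-W(T')\|_F\le\frac{2MR}n\Big\{\max_j\|X^TWB_j\|+\|W\|\max_i\|B_i^TX'\|\Big\}\|U\|_F\le\frac{CR}{\sqrt n}\|U\|_F .$$

So on $\mathcal G_\theta$, the matrix $V_\theta$ is a Lipschitz function of $\Xi$ with constant $\ell=CR/\sqrt n$.

Regard the complex matrices supported on $G$ as a real Euclidean space. By Kirszbraun's theorem, $V_\theta$ has an $\ell$-Lipschitz extension to all $\Xi$ with values in that space. Project each column of the extension onto the unit ball, and then average its values at $\Xi$ and $-\Xi$. Both $\mathcal G_\theta$ and $V_\theta$ are unchanged when $\Xi$ changes sign. The resulting function $\widetilde V$ is therefore even and $\ell$-Lipschitz, has columns of norm at most one, and equals $V_\theta$ on $\mathcal G_\theta$.

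*Step 3: the mean.* On $\mathcal A_i$,

$$V_\theta e_i=B_i\Sigma_i^{-1/2}\{(I+\theta E_i)^{-1}-I\}\Sigma_i^{-1/2}f_i .$$

For an orthogonal matrix $O$, the map $\xi_i\mapsto O\xi_i$ preserves the law of $\xi_i$ and the event $\mathcal A_i$, and it sends $E_i$ to $OE_iO^T$. So $\mathrm E[\{(I+\theta E_i)^{-1}-I\}1_{\mathcal A_i}]$ commutes with every orthogonal matrix. It equals $\alpha_iI$ for a complex number with $|\alpha_i|\le C\eta$. Hence

$$\mathrm E[V_\theta e_i1_{\mathcal A_i}]=\alpha_i\Omega e_i .$$

This vector differs from $\mathrm E\widetilde Ve_i$ by at most $2P(\mathcal G_\theta^c)\le2/n$. By (7),

$$\|\mathrm E\widetilde V\|\le\|\Omega\,\mathrm{diag}(\alpha_1,\dots,\alpha_p)\|+2\sqrt{s_0}/n\le C\eta .$$

*Step 4: fluctuations.* Let $\Xi'$ be an independent copy of $\Xi$. Given $\Xi$, the matrix $\dot V=D\widetilde V(\Xi)\Xi'$ is centered Gaussian with covariance at most $\ell^2I$. Apply (F1)–(F3), treating real and imaginary parts separately. Together with Step 3 they give

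$$\big\|\,\|\widetilde V\|\,\big\|_{L^q}\le C\eta+C\ell\sqrt{s_0+q}\le C\eta. \tag{9}$$

Next consider $Y_j=X^T\widetilde VB_j$. It is odd in $\Xi$, so it has mean zero. Its derivative in the direction $\Xi'$ is

$$(\Xi')^T\Sigma^{1/2}\widetilde VB_j+X^T\dot VB_j .$$

The matrix $\widetilde VB_j$ has at most $s_0$ columns. So, given $\Xi$, the norm of the first term has $L^q$ norm at most $C(\sqrt n+\sqrt{s_0+q})\|\widetilde V\|$. By (9), its unconditional $L^q$ norm is at most $C\sqrt n\,\eta$.

In the second term, (F2) lets us replace the real or imaginary part of $\dot V$ by $\ell g$, with $g$ as in (F3) and independent of $X$. Put $b=\max_i\|B_i^TX\|$. For a real unit vector $u$ indexed by $N_j$,

$$X^TgB_ju=\sum_{i\in N_j}u_i(B_i^TX)^TB_i^Tge_i .$$

Given $X$, the summands are independent and centered. The norm of the sum has mean at most $b\sqrt{s_0}$, and it is $b$-Lipschitz in $g$. Gaussian concentration and a $1/2$-net with at most $5^{s_0}$ points bound the conditional $L^q$ norm of $\|X^TgB_j\|$ by $Cb\sqrt{s_0+q}$. Since $\|b\|_{L^q}\le C\sqrt n$, the second term also contributes at most $C\sqrt n\,\eta$.

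Now apply (F1) to $Y_j$. Taking the maximum over $j$ costs a factor $p^{1/q}\le e$, so $\|\nu(\widetilde V)\|_{L^q}\le C\eta$. Markov's inequality gives a constant $C_2$, independent of $\theta$, with

$$P\big(\mathcal G_\theta\cap\{\nu(V_\theta)>C_2\eta\}\big)\le e^{-q}. \tag{10}$$

*Step 5: continuity.* For $0\le l\le n$, let $\mathcal B_l=\mathcal A\cap\{\nu(V_{l/n})\le C_2\eta\}$. Then $\mathcal B_0=\mathcal A$. For small $\eta$, (8) gives $\mathcal B_l\subset\mathcal G_{(l+1)/n}$. As long as $P(\mathcal B_l^c)\le1/n$, (10) therefore gives $P(\mathcal B_{l+1}^c)\le P(\mathcal B_l^c)+e^{-q}$. By induction,

$$P(\mathcal B_l^c)\le(3p+l)e^{-q}\le(np)^{-38}$$

for all $l\le n$. The event $\mathcal B_n$ implies both assertions. $\square$

**Lemma 3.** *Let $a$ and $a'$ both satisfy the hypotheses of Lemma 2, with a smaller constant $c$. With probability at least $1-(np)^{-30}$, the conclusions of Lemma 2 hold with $Z_a+tZ_{a'}$ in place of $Z_a$, simultaneously for all complex $t$ with $|t|\le1$.*

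*Proof:* Apply Lemma 2 to $a$, to $a'$, and to $a+ta'$ for $t$ in a $1/n$-net of the disc with at most $9n^2$ points. The bounds for $a$ and $a'$ control the blocks for every $t$. By (7), the matrix $W(\Sigma+Z_a+tZ_{a'})$ is then $C\sqrt{s_0}R\delta$-Lipschitz in $t$ in spectral norm. Since $\sqrt{s_0}\le n$, the bound extends from the net to the disc. $\square$

*Proof of Theorem 1:* Let $\mathcal T$ be the open set of complex symmetric $T$ with $\max_i\|T_i-\Sigma_i\|<1/(2M)$ and $\|W(T)-\Omega\|<r$. The function $F$ is holomorphic on $\mathcal T$. By (1),

$$\|DW(T)[H]\|_F\le\max_i\|T_i^{-1}\|\,\|W(T)\|\,\|H\|_F .$$

This proves the stated bound on $\|DF(\Sigma)\|$. Together with (C2), it also shows that on $\mathcal T$,

$$\|DF(T)\|\le C\Lambda,\qquad|F(T)-F(\Sigma)|\le\Lambda\sqrt p. \tag{11}$$

*Step 1: discs on which $F$ is holomorphic.* Put $\rho=c_1/\delta$ for a small constant $c_1$. We may assume $\rho\ge6$. Consider the directions

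$$Y_0=\Sigma-S_0,\qquad Y_{k,\varepsilon}=\frac1k\sum_{l<k}\varepsilon_lH_{k,l}\quad(2\le k\le K,\ \varepsilon\in\{\pm1\}^{k-1}).$$

There are at most $2^K\le2np$ of them. Since $km_k\ge n/4$, each of them, and also $S_0-\Sigma$, has the form $Z_a$ with $\max_j|a_j|\le4/n$.

Let $\mathcal E$ be the event that $S_0+tY\in\mathcal T$ for all these directions $Y$ and all complex $|t|\le\rho$. Lemma 3 with $R=4\rho$ gives $P(\mathcal E^c)\le(np)^{-28}$ when $c_1$ is small.

Write $P'$, $\mathrm E'$ and $\mathrm{Var}'$ for probability, expectation and variance given the first half. Let $\mathcal E_0=\{P'(\mathcal E^c)\le(np)^{-8}\}$. Markov's inequality gives $P(\mathcal E_0^c)\le(np)^{-20}$. In Steps 2–4 we fix a first half in $\mathcal E_0$. The disc in the direction $Y_0$ depends only on that half, so it lies in $\mathcal T$.

*Step 2: bias.* By independence of the blocks, $\mathrm E'U_k=[t^k]F(S_0+tY_0)$. Thus $\mathrm E'\widetilde\Phi$ is the Taylor polynomial of degree $K$ of this function, evaluated at $t=1$. By (11) and Cauchy's inequality,

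$$|\mathrm E'\widetilde\Phi-\Phi(\Omega)|\le\Lambda\sqrt p\sum_{k>K}\rho^{-k}\le\frac{2\Lambda\sqrt p}{\rho\,np}\le\frac{C\Lambda\delta}{\sqrt n}.$$

*Step 3: the first-order term.* Put $\zeta=DF(\Sigma)[S_{1,1}-\Sigma]$. We have $U_1-\mathrm E'U_1=DF(S_0)[S_{1,1}-\Sigma]$. The Schwarz lemma on the same disc gives $\|DF(S_0)-DF(\Sigma)\|\le C\Lambda/\rho$. By (4),

$$\mathrm E'(U_1-\mathrm E'U_1-\zeta)^2\le C\Lambda^2\delta^2/n .$$

*Step 4: higher-order terms.* For $k\ge2$, define the random linear form

$$Q_k=\frac1{k!}D^kF(S_0)[H_{k,1},\dots,H_{k,k-1},\,\cdot\,].$$

Apply (3), with $k-1$ in place of $k$, to the map $DF$. Then apply Cauchy's inequality on the discs in the directions $Y_{k,\varepsilon}$. On $\mathcal E$ this gives

$$\|Q_k\|\le\frac{C\Lambda}{k!}\Big(\frac k\rho\Big)^{k-1}\le\frac{C\Lambda e^k}{k\rho^{k-1}}=:\beta_k .$$

Given the first half, $Q_k$ is a Gaussian polynomial of degree at most $2(k-1)$. By (F4), the Paley–Zygmund inequality and $k-1\le\log(np)$,

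$$P'\Big(\|Q_k\|^2\ge\tfrac12\mathrm E'\|Q_k\|^2\Big)\ge\tfrac14\,81^{-(k-1)}>(np)^{-8}\ge P'(\mathcal E^c).$$

The event on the left therefore meets $\mathcal E$, and so $\mathrm E'\|Q_k\|^2\le2\beta_k^2$.

The statistic $U_k$ is a symmetric multilinear function of $H_{k,1},\dots,H_{k,k}$, which are conditionally independent and identically distributed. The Efron–Stein inequality and (4) give

$$\mathrm{Var}'(U_k)\le k\,\frac{2M^2}{m_k}\,\mathrm E'\|Q_k\|^2\le\frac{C\Lambda^2e^{2k}}{n\rho^{2k-2}} .$$

Since $\rho>2e$, we obtain $\sum_{k=2}^K\{\mathrm{Var}'(U_k)\}^{1/2}\le C\Lambda\delta/\sqrt n$.

*Step 5: truncation.* Put $y=\Phi(\Omega)+\zeta$. Steps 2–4 and Minkowski's inequality show that

$$\|(\widetilde\Phi-y)1_{\mathcal E_0}\|_{L^2}\le C\Lambda\delta/\sqrt n .$$

Let $[\cdot]_J$ denote projection onto $J$. Since $|\Phi(\Omega)-\Phi(I)|\le M\Lambda\sqrt p$, the interval $J$ contains every point within $\Lambda$ of $\Phi(\Omega)$. Hence

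$$|[\widetilde\Phi]_J-y|\le|\widetilde\Phi-y|+\zeta^2/\Lambda .$$

By (4) and (F4), the last term has $L^2$ norm at most $C\Lambda/n\le C\Lambda\delta/\sqrt n$.

On $\mathcal E_0^c$ we use instead $|[\widetilde\Phi]_J-y|\le C\Lambda\sqrt p+|\zeta|$. As $\zeta$ is independent of $\mathcal E_0$, this event contributes at most $C\Lambda\sqrt p\,(np)^{-10}$ in $L^2$. Thus $\|[\widetilde\Phi]_J-y\|_{L^2}\le C\Lambda\delta/\sqrt n$. The two versions of $\zeta$ obtained by exchanging the halves average to $DF(\Sigma)[S-\Sigma]$, which proves the theorem. $\square$

The last lemma uses the second-moment method for Gaussian covariance mixtures; see, for example, Cai and Ma (2013).

**Lemma 4.** *Let $n\ge2$, and let $k$ be an integer with $1\le k\le\min\{|E|/(4s_0),\sqrt{|E|}/4\}$. There is a random matching of $k$ edges of $G$, with adjacency matrix $A$, such that $\Sigma_*=I+n^{-1/2}A$ has the following properties. Its inverse is supported on the matching and the diagonal, and*

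$$-\log\det\Sigma_*=-k\log(1-1/n)\ge k/n .$$

*Let $P_0$ be the law of $n$ observations from $N(0,I)$, and let $P_1$ be the mixture law of $n$ observations from $N(0,\Sigma_*)$. Then $P_1(\mathcal B)\le e^{3/2}P_0(\mathcal B)^{1/2}$ for every event $\mathcal B$.*

*Proof:* Choose the edges one at a time, each uniformly among those disjoint from the earlier ones. At least $|E|/2$ edges are available at every step. So any given $j$ edges are all selected with probability at most $\tau^j$, where $\tau=2k/|E|$ satisfies $2|E|\tau^2\le1/2$. The statements about the inverse and the determinant follow from the $2\times2$ block structure.

For an independent copy $A'$ of $A$, Gaussian integration gives

$$\mathrm E_{P_0}(dP_1/dP_0)^2=\mathrm E\det(I-n^{-1}AA')^{-n/2}.$$

The union of the two matchings consists of alternating paths and alternating cycles, where a common edge counts as a cycle. On a path, $AA'$ is nilpotent. On a cycle with $l$ edges from each matching, $AA'$ is a permutation with two cycles of length $l$. Such a component contributes the factor $(1-n^{-l})^{-n}\le4$. The expectation is therefore at most $\mathrm E4^N$, where $N$ is the number of alternating cycles.

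A possible cycle is specified by listing its $l$ edges from the first matching in order, with orientations. So there are at most $(2|E|)^l$ of them. A collection of disjoint cycles is present with probability at most the product of the corresponding factors $\tau^{2l}$. Expanding $4^N=(1+3)^N$ over such collections gives

$$\mathrm E4^N\le\exp\Big\{3\sum_{l\ge1}(2|E|\tau^2)^l\Big\}\le e^3 .$$

The Cauchy–Schwarz inequality completes the proof. $\square$
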